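# The Limits of Monotonicity in the Symmetric Locks, Bombs and Testing Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric Locks, Bombs and Testing game, Attacker's optimal strategy is governed by a ratio $r(x)$. It compares the posterior vulnerability of a box that tested negative with that of a box that tested positive, when $x$ tests are negative. For identical perfect locks $r$ is nondecreasing, and Sonin conjectured that this reflects a general property of symmetric testing. We find how far the property extends to a fixed stock of unequal, imperfect locks. Let $w$ be the number of kinds of vulnerable box contents that the test distinguishes. If $w=1$, then $r$ is nondecreasing for any finite number of test outcomes. For tests with two outcomes, $r$ has at most $w-1$ decreasing stretches. This bound extends Newton's inequalities and is attained for every $w$. With three outcomes there is no bound, even for $w=2$. For identical locks that may fail, and an informative two-outcome test, we give the exact failure probability at which monotonicity is lost.

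**MSC2020:** 91A27, 90B40, 26C10.

## 1. Introduction. LBT Model with Unequal Locks. Main Results

Attack-defense games describe how two opponents spread limited resources over several sites. The Locks, Bombs and Testing (LBT) model of (Sonin, 2019) [9] adds reconnaissance. Defender (DF) hides $k$ locks in $n$ boxes, and Attacker (AT) runs an imperfect test on every box before placing $m$ bombs.

The case of identical boxes, called $A(n,k)$, was solved in (Sonin, 2023) [10]. The solution rests on a posterior ratio $r(x)$, where $x$ is the number of negative tests. Lemma 3.5 e) of [10] states that $r(x)$ increases with $x$, and attributes a difficult inductive proof to E. Presman. Remark 3.9 of [10] conjectures that this is an instance of a more general statistical property of symmetric testing. The conjecture is informal. We read it as the question of whether monotonicity survives when boxes and tests remain identical, but locks may be imperfect or unequal and the test may have more outcomes.

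The recent paper (Grabchak, Li and Sonin, 2026) [6] uses the same posterior probabilities in a search problem, again with identical objects and two outcomes. For unequal objects, the closest result we know is from survey sampling. The majorization theorem of (Yu, 2012) [12] implies that, for a truthful two-outcome test, the numerator of $r$ is nonincreasing. It does not determine the shape of the ratio.

### 1.1 Setup

There are $n$ boxes of value one. DF has $n$ *devices* and puts one into each box; the absence of a lock also counts as a device. Device $j$ has two characteristics.

- Its *vulnerability* is $v_j\in[0,1]$, and not all $v_j$ are zero. A box holding device $j$ and $u$ bombs is destroyed with probability $v_j(1-q^u)$, whatever the test results. Here $q=1-p$ and $0<p<1$.
- Its *test law* is a strictly positive distribution $f_j$ on a finite set of outcomes that includes minus and plus. Given the placement, the results in different boxes are independent.

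A *kind* is a maximal set of devices with the same test law. A kind is *vulnerable* if one of its devices has $v_j>0$. We denote the number of vulnerable kinds by $w$.

A model is *binary* if minus and plus are the only outcomes. It is *truthful* if the devices can be numbered with $v_1\ge\dots\ge v_n$, and the outcomes ordered from minus to plus, so that every ratio $f_j(o)/f_{j+1}(o)$ is nonincreasing in the outcome $o$.

Model $A(n,k)$ is binary and has $w=1$. It has $k$ devices with $v=0$ and $f(+)=a$, and $n-k$ devices with $v=1$ and $f(-)=b$.

### 1.2 Strategies and the Key Ratio

AT maximizes the expected number of destroyed boxes, and DF minimizes it. DF's loss against a best reply is convex in her mixed strategy and invariant under relabelling of boxes. Hence the uniformly random placement is optimal, and we assume it throughout.

Fix the results in $n-\nu$ boxes, none of them minus or plus. Suppose the other $\nu$ boxes show $x$ minuses and $\nu-x$ pluses. In a binary model $\nu=n$. Let $p^-(x)$ and $p^+(x)$ be the posterior expected vulnerabilities of a given minus box and a given plus box, and put
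$$r(x)=\frac{p^-(x)}{p^+(x)},\qquad d(x)=\min\{i\ge1:\ r(x)q^i<1\},\qquad 0<x<\nu .$$

Bomb number $u+1$ in a minus or plus box adds $p^\pm(x)pq^u$ to the damage, and AT selects the $m$ largest increments over all boxes. So, when $r(x)\ge1$, these boxes are filled as in Theorem 4.2 of [10]: each minus box gets a head start of $d(x)$ bombs.

For a real vector $\kappa$, let $\operatorname{neg}(\kappa)$ be the number of maximal blocks of negative entries after the zeros are deleted. The *number of falls* of a sequence is $\operatorname{neg}$ of its vector of successive differences. A sequence has no falls exactly when it is nondecreasing.

### 1.3 Main Results

The table gives the largest possible number of falls of $r$ over all $n$. Except in the last row, there may be any number of kinds of perfect locks.

| Class of models | Largest number of falls | Statement |
|---|---|---|
| Binary, $w$ vulnerable kinds | $w-1$, attained by truthful models | Theorem 1 |
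| Any test, $w=1$ | $0$ | Theorem 2 a) |
| Three outcomes, $w=2$ | unbounded | Theorem 2 b) |
| Truthful, four kinds, any number of outcomes | unbounded | Theorem 2 c) |

Theorem 2 b) also describes exactly which positive sequences are limits of ratios, and Theorem 3 does the same for truthful binary models. Theorem 4 treats $A(n,k)$ with $a+b>1$ and locks that fail with probability $\varepsilon<1$. There, for $n\ge3$, the ratio is nondecreasing if and only if
$$\varepsilon\,c\,k(k-1)\le(n-k)(n-k-1),\qquad c=\frac{ab}{(1-a)(1-b)}.$$

Section 2 contains the tools. Section 3 proves Theorem 1 through an extension of Newton's inequalities. Section 4 treats general tests, and Section 5 treats truthful binary tests. Section 6 states an open problem. The Appendix contains one technical proof.

## 2. Preliminary Formulas and Auxiliary Results

For a polynomial $F(t)$, both $F_x$ and $[t^x]F$ denote the coefficient of $t^x$. We write $\alpha_j=f_j(-)$ and $\beta_j=f_j(+)$, and let $\alpha,\beta$ be the corresponding column vectors.

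### 2.1 Posterior Formulas

Given the results $s_1,\dots,s_n$, form the matrix $(f_j(s_i))$, with a row for each device and a column for each box. It has $n-\nu$ fixed columns, $x$ columns $\alpha$ and $\nu-x$ columns $\beta$. Let $Z(x)$ be its permanent. Let $Z_j(y)$ be the permanent formed from the fixed columns, $y$ columns $\alpha$ and $\nu-1-y$ columns $\beta$, with row $j$ deleted.

**Lemma 1.** a) *In every model,*
$$p^-(x)=\sum_jv_j\frac{\alpha_jZ_j(x-1)}{Z(x)},\qquad p^+(x)=\sum_jv_j\frac{\beta_jZ_j(x)}{Z(x)}.\tag{1}$$

b) *In a binary model put*
$$G(t)=\prod_j(\beta_j+\alpha_jt),\qquad A(t)=\sum_j\frac{v_j\alpha_jG(t)}{\beta_j+\alpha_jt},\qquad B(t)=\sum_j\frac{v_j\beta_jG(t)}{\beta_j+\alpha_jt}.$$
*Then*
$$xp^-(x)=\frac{A_{x-1}}{G_x},\qquad (n-x)p^+(x)=\frac{B_x}{G_x},\qquad r(x)=\frac{(n-x)A_{x-1}}{xB_x}.\tag{2}$$

*Proof.* a) By Bayes' formula, the placement with device $\sigma(i)$ in box $i$ has posterior probability $\prod_if_{\sigma(i)}(s_i)/Z(x)$. Sum over the placements that put device $j$ into the given box.

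b) The devices in the minus boxes form a given $x$-element set $X$ with probability $\prod_{j\in X}\alpha_j\prod_{j\notin X}\beta_j/G_x$. The quantities $xp^-(x)$ and $(n-x)p^+(x)$ are the expected total vulnerabilities inside and outside $X$. $\square$

**Remark 1.** Multiplying $f_j$ by a constant does not change the posterior, so our examples give test laws by unnormalized weights. Each weight is a constant times a power of a parameter $M$. As $M\to\infty$, the posterior concentrates on the placements with the largest total exponent. Among these it is proportional to the product of the constants.

### 2.2 A Totally Nonnegative Matrix

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Nonnegative bidiagonal matrices are TN. So are products of TN matrices and block-diagonal matrices with TN blocks. Let $S(\kappa)$ be the number of sign changes of $\kappa$, with zeros deleted. We use two classical facts.

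- *Variation diminishing* (Pinkus, 2010) [8, Chapter 3]. If $K$ is TN, then $S(K\kappa)\le S(\kappa)$.
- *Whitney's reduction* (Whitney, 1952) [11]. Suppose the first column of a TN matrix is positive in rows $y-1$ and $y$ and zero below them. Subtract from row $y$ the multiple of row $y-1$ that cancels its first entry. The result is TN.

For $0<\lambda_1\le\dots\le\lambda_l$ put
$$Q(t)=\prod_{j=1}^l(t+\lambda_j),\qquad I_j(y)=\frac1{Q_y}\,[t^y]\frac{tQ(t)}{t+\lambda_j},\qquad 0\le y\le l.\tag{3}$$
For independent events with odds $1/\lambda_j$, the number $I_j(y)$ is the probability of event $j$ given that exactly $y$ events occur.

**Lemma 2.** *Let $K(y,j)=I_j(y)-I_j(y-1)$ for $1\le y,j\le l$.*

a) *The matrix $K$ is TN, and its rows sum to one.*

b) *For every real vector $\kappa$, the sequence $\sum_j\kappa_jI_j(y)$ has at most $\operatorname{neg}(\kappa)$ falls.*

c) *If $\kappa_1\ge\dots\ge\kappa_l$, this sequence is concave in $y$.*

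*Proof.* a) The row sums equal one because $\sum_jtQ/(t+\lambda_j)=tQ'$, so that $\sum_jI_j(y)=y$.

For total nonnegativity we may assume, by continuity, that the $\lambda_j$ are distinct. Put $\lambda_0=0$ and
$$T(y,j)=[t^y]\prod_{0\le i\le l,\ i\ne j}(t+\lambda_i),\qquad 0\le y,j\le l .$$
Such coefficient matrices are known to be TN; see (Fisk, 2006) [5, Proposition 3.19]. We include the short argument.

Fix a set $J$ of columns. For $j\in J$, the polynomial of column $j$ is $H_Jm_j$, where
$$H_J=\prod_{i\notin J}(t+\lambda_i),\qquad m_j=\prod_{i\in J\setminus\{j\}}(t+\lambda_i).$$
So these columns form the product of the matrix of multiplication by $H_J$ and the square coefficient matrix of the $m_j$. The first factor is a product of nonnegative bidiagonal matrices, hence TN.

Multiply the second factor on the left by the Vandermonde matrix of points $0<t_1<\dots<t_{|J|}$. The result is $(m_j(t_i))$, which is the Cauchy matrix $(1/(t_i+\lambda_j))$ up to positive row factors. Both the Vandermonde and the Cauchy determinants are positive, so the second factor has positive determinant. Hence every minor of $T$ with column set $J$ is nonnegative.

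Now divide row $y$ of $T$ by $T(y,0)=Q_y$. It becomes $(1,I_1(y),\dots,I_l(y))$. Subtract row $y-1$ from row $y$, for $y=l,l-1,\dots,1$ in this order. By Whitney's reduction the matrix stays TN, and it now contains $K$ as a submatrix.

b) The difference vector of the sequence is $K\kappa$. Variation diminishing for the block-diagonal matrix $\operatorname{diag}(1,K,1)$ gives
$$2\operatorname{neg}(K\kappa)=S(1,K\kappa,1)\le S(1,\kappa,1)=2\operatorname{neg}(\kappa).$$

c) Suppose that $(K\kappa)_y<\theta<(K\kappa)_{y+1}$. The vector $(1,\kappa-\theta\mathbf 1,-1)$ has one sign change. Its image $(1,K\kappa-\theta\mathbf 1,-1)$ has at least three, a contradiction. $\square$

**Remark 2.** Point c) strengthens Yu's theorem [12, Theorem 1, (5)], which says that $y^{-1}\sum_j\kappa_jI_j(y)$ is nonincreasing for such $\kappa$. The inequalities for the $2\times2$ minors of $K$ are also instances of the monotonicity of ratios of Schur polynomials in (Khare and Tao, 2021) [7]. Point b) uses minors of all orders.

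## 3. Theorem 1. The Sharp Bound for Binary Tests

**Theorem 1.** a) *In a binary model with $w$ vulnerable kinds, each of $r$ and $d$ has at most $w-1$ falls. In particular, $r$ changes direction at most $2w-2$ times.*

b) *For all $w\ge2$, $n\ge2w$ and $0<p<1$, there is a truthful binary model with $w$ vulnerable kinds in which*
$$\big(d(1),d(2),\dots,d(2w-1)\big)=(1,2,1,2,\dots,2,1).$$
*Thus the bound in a) is attained by both $r$ and $d$.*

Point a) follows from a statement about polynomials. Its case $g=0$ says that $B_x/\binom{n-1}{x}$ is log-concave, which is Newton's inequalities for a polynomial with negative roots. In particular, the monotonicity in [10] is an instance of those inequalities.

**Lemma 3.** *Let $H,A^\circ,B^\circ$ be polynomials with positive coefficients, where $H$ and $B^\circ$ have only real roots. Suppose that $\deg A^\circ=\deg B^\circ=g$ and $\deg H+g=n-1\ge2$. Put $A=HA^\circ$ and $B=HB^\circ$. Then the sequence*
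$$r(x)=\frac{(n-x)A_{x-1}}{xB_x},\qquad 1\le x\le n-1,$$
*has at most $g$ falls.*

*Proof.* A sufficiently small perturbation cannot reduce the number of falls. By moving the roots of $H$ and $B^\circ$ slightly, we may assume that the roots of $B$ are simple. Then $B'$ has simple roots $0>-\lambda_1>\dots>-\lambda_{n-2}$, and none of them is a root of $B$.

Put $U=(n-1)A-tA'$. Its degree is at most $n-2$, and $r(x)=U_{x-1}/(B')_{x-1}$. Expand in partial fractions:
$$\frac{U(t)}{B'(t)}=\kappa_0+\sum_{j=1}^{n-2}\kappa_j\frac{t}{t+\lambda_j},\qquad \kappa_j=-\frac{U(-\lambda_j)}{\lambda_jB''(-\lambda_j)}.\tag{4}$$
Multiply by $B'$ and compare coefficients. With $I_j$ defined by (3) for these $\lambda_j$, we get
$$r(x)=\kappa_0+\sum_{j=1}^{n-2}\kappa_jI_j(x-1).$$
By Lemma 2 b), it suffices to show that $\kappa=(\kappa_1,\dots,\kappa_{n-2})$ has $\operatorname{neg}(\kappa)\le g$.

Write $A=\varphi B$ with $\varphi=A^\circ/B^\circ$. At a root of $B'$ we have $A'=\varphi'B$, and so at such a root
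$$U=\big((n-1)\varphi-t\varphi'\big)B=\frac{WB}{(B^\circ)^2},$$
where
$$W=(n-1)A^\circ B^\circ-t\big((A^\circ)'B^\circ-A^\circ(B^\circ)'\big).$$
At the same points $B''/B=(B'/B)'<0$, since $B$ has only real roots. Therefore, by (4), $\kappa_j$ has the same sign as $W(-\lambda_j)$.

The polynomial $(A^\circ)'B^\circ-A^\circ(B^\circ)'$ vanishes if $g=0$. Otherwise its leading terms cancel, and its degree is at most $2g-2$. Hence $W$ has degree $2g$ and a positive leading coefficient. Also $W(0)>0$.

The signs of $W$ at $0,-\lambda_1,\dots,-\lambda_{n-2}$ and near $-\infty$ are thus those of $(1,\kappa,1)$. Since $W$ has at most $2g$ roots, $2\operatorname{neg}(\kappa)=S(1,\kappa,1)\le2g$. $\square$

*Proof of Theorem 1.* a) We may assume $n\ge3$. Number the devices so that $1,\dots,w$ represent the vulnerable kinds. Let $V_i>0$ be the total vulnerability of the kind of device $i$. The polynomials of Lemma 1 b) factor as $A=HA^\circ$ and $B=HB^\circ$, where $H=\prod_{j>w}(\beta_j+\alpha_jt)$ and
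$$A^\circ=\sum_{i\le w}V_i\alpha_i\prod_{j\le w,\ j\ne i}(\beta_j+\alpha_jt),\qquad B^\circ=\sum_{i\le w}V_i\beta_i\prod_{j\le w,\ j\ne i}(\beta_j+\alpha_jt).$$
Both have degree $w-1$ and positive coefficients.

The function $\sum_{i\le w}V_i\beta_i/(\beta_i+\alpha_it)$ has $w$ distinct poles with positive residues, so it vanishes between any two consecutive poles. Hence all roots of $B^\circ$ are real. Formula (2) and Lemma 3 give the bound for $r$. Since $d(x)$ is a nondecreasing function of $r(x)$, the bound also holds for $d$.

b) For $\rho>1$ the function $\Phi(x)=\rho x/(\rho x+n-x)$ is increasing and strictly concave on $[0,n]$. Let $C$ be its piecewise linear interpolation at the nodes $0,2,4,\dots,2w-2,n$. Put
$$r_\infty(x)=\frac{(n-x)C(x)}{x\,(1-C(x))}.$$
Then $r_\infty(x)=\rho$ for $x=2,4,\dots,2w-2$, and $r_\infty(x)<\rho$ for $x=1,3,\dots,2w-1$.

Start with $\rho=1/q$ and increase it slightly. By continuity, these odd values stay below $1/q$, while these even values lie in $(1/q,1/q^2)$.

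Put $v_j=C(j)-C(j-1)$. If $[j-1,j]$ lies in the $i$-th linear piece, give device $j$ the weights $f_j(-)=M^{-i}$ and $f_j(+)=1$. For $M>1$ this model is truthful and has $w$ kinds, all vulnerable.

As $M\to\infty$, the minus boxes hold the first $x$ devices, up to exchanges within a kind (Remark 1). So $xp^-(x)\to C(x)$ and $(n-x)p^+(x)\to1-C(x)$. Thus $r\to r_\infty$, and $d$ has the stated values for large $M$. $\square$

## 4. Theorem 2. Tests with More Outcomes

Fix $\nu\ge3$. We call a positive sequence $\rho(1),\dots,\rho(\nu-1)$ *approachable* in a class of models if it is a limit of ratios $r$ arising in that class, with this value of $\nu$ and some fixed results in the other boxes.

**Theorem 2.** a) *If $w=1$, then $r$ is nondecreasing.*

b) *For a positive sequence $\rho$, the following are equivalent:*

1. *$\rho$ is approachable in the class of all models;*
2. *$x\rho(x)/(\nu-x)$ is nondecreasing in $x$;*
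3. *$\rho$ is approachable in models with three outcomes, $n=\nu+1$ and $w=2$.*

c) *Let $\rho_0>1$. Every sequence close enough to the constant $\rho_0$ is approachable in truthful models with four kinds, $\nu$ outcomes and $n=2\nu-2$.*

Condition 2 holds for every sequence close enough to a positive constant. So both the three-outcome models of b) and the truthful models of c) realize every prescribed pattern of strict rises and falls.

Point a) is a direct application of the inequality of (Alexandrov, 1938) [1] for permanents; see also (Egorychev, 1981) [4]. For positive column vectors forming square matrices, it states that
$$\operatorname{per}(\gamma_1,\dots,\gamma_l,\alpha,\beta)^2\ge\operatorname{per}(\gamma_1,\dots,\gamma_l,\alpha,\alpha)\,\operatorname{per}(\gamma_1,\dots,\gamma_l,\beta,\beta).\tag{5}$$

For point b) we need one more lemma. Its binary case follows from (Efron, 1965) [3]. The general case is proved in the Appendix.

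**Lemma 4.** *In every model, $xp^-(x)$ is nondecreasing and $(\nu-x)p^+(x)$ is nonincreasing.*

*Proof of Theorem 2.* a) Let device 1 belong to the vulnerable kind. By (1),
$$r(x)=\frac{\alpha_1}{\beta_1}\,\frac{Z_1(x-1)}{Z_1(x)}.$$
Inequality (5) gives $Z_1(x)^2\ge Z_1(x-1)Z_1(x+1)$ for $1\le x\le\nu-2$. This is $r(x+1)\ge r(x)$.

b) Lemma 4 shows that 1 implies 2, and 3 clearly implies 1. To deduce 3 from 2, we may assume by approximation that $R(x)=x\rho(x)/(\nu-x)$ is strictly increasing.

Number the devices $0,1,\dots,\nu$. Choose $0<v_0<\min(1,R(1))$, put $v_\nu=1$, and let all other devices be perfect locks. Define
$$Y_x=\frac{v_0}{R(x)-v_0}\quad(1\le x<\nu),\qquad Y_\nu=0.$$
Put $y_x=Y_x-Y_{x+1}>0$ for $1\le x<\nu$, and $y_0=y_\nu=1$. Introduce a third outcome "?" and the weights
$$f_j(-)=M^{-j},\qquad f_j(+)=1,\qquad f_j(?)=y_j .$$

Let one box show "?". As $M\to\infty$, the minus boxes hold devices $0,\dots,x-1$. The box showing "?" holds device $j\ge x$ with limiting probability $y_j/(1+Y_x)$. Hence
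$$xp^-(x)\to v_0,\qquad(\nu-x)p^+(x)\to\frac{Y_x}{1+Y_x}=\frac{v_0}{R(x)}.$$
It follows that $r(x)\to\rho(x)$.

c) Take outcomes $o_0,\dots,o_{\nu-1}$, where $o_0$ is minus and $o_{\nu-1}$ is plus. Let each of the other $\nu-2$ outcomes be shown by one box. Choose $0<\delta<\rho_0-1$ and use the following devices.

| Kind | Number of devices | Vulnerability, before scaling | Weight of $o_i$ |
|---|---|---|---|
| I | $1$ | $1+\delta$ | $2$ if $i=0$, otherwise $M^{-i}$ |
| II | $\nu-2$ | $1$ | $M^{-i}$ |
| III | $1$ | $v'$ | $y_i$ |
| IV | $\nu-2$ | $v''=(1+\delta/\nu)/\rho_0$ | $1$ |

Dividing all vulnerabilities by $1+\delta$ does not change $r$. The model is truthful for large $M$ provided that
$$v''<v'<1,\qquad y_0=y_1\ge y_2\ge\dots\ge y_{\nu-1}=1.\tag{6}$$

As $M\to\infty$, kinds I and II occupy the minus boxes and the boxes showing $o_1,\dots,o_{\nu-1-x}$. Kinds III and IV occupy the rest. Before scaling, Remark 1 gives
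$$p^-(x)\to1+\frac{2\delta}{\nu-1+x},\qquad p^+(x)\to v''+\frac{v'-v''}{D(x)},\qquad D(x)=\nu-x+\sum_{i=\nu-x}^{\nu-2}y_i .$$
Here $D(1)=\nu-1$ and $D(x+1)-D(x)=y_{\nu-1-x}-1$. So every increasing convex sequence $D$ with $D(1)=\nu-1$ comes from weights $y_i$ satisfying (6).

Given the target $\rho$, put
$$E(x)=\frac1{\rho(x)}\Big(1+\frac{2\delta}{\nu-1+x}\Big)-v'',\qquad v'=v''+(\nu-1)E(1),\qquad D(x)=\frac{(\nu-1)E(1)}{E(x)}.$$
If these choices are admissible, then $p^+\to v''+E$, and so $r\to\rho$. For $\rho\equiv\rho_0$ they are
$$E(x)=\frac{\delta(\nu+1-x)}{\rho_0\nu(\nu-1+x)},\qquad v'=\frac{1+\delta}{\rho_0},\qquad D(x)=(\nu-1)\frac{\nu-1+x}{\nu+1-x}.$$
Thus $E>0$, $v''<v'<1$, and $D$ is strictly increasing and strictly convex. These finitely many strict inequalities persist for all $\rho$ near $\rho_0$. $\square$

## 5. Theorems 3 and 4. Truthful Binary Tests

### 5.1 All Possible Ratios

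Without a bound on the number of kinds, a single concavity condition replaces monotonicity.

**Theorem 3.** *A positive sequence $\rho(1),\dots,\rho(n-1)$ is approachable in truthful binary models if and only if the sequence*
$$C(0)=0,\qquad C(x)=\frac{x\rho(x)}{x\rho(x)+n-x}\quad(0<x<n),\qquad C(n)=1$$
*is concave.*

*Proof.* In a truthful binary model, $\lambda_j=\beta_j/\alpha_j$ is nondecreasing and $v_j$ is nonincreasing. Put $V=\sum_jv_j$. By (2), $xp^-(x)=\sum_jv_jI_j(x)$ and $xp^-(x)+(n-x)p^+(x)=V$. So for $\rho=r$ we have $C(x)=V^{-1}\sum_jv_jI_j(x)$ for $0\le x\le n$. This is concave by Lemma 2 c), and concavity passes to limits.

Conversely, let $C$ be concave. The numbers $v_j=C(j)-C(j-1)$ are nonincreasing and sum to one. They are positive because $C(n-1)<1$. Take the weights $f_j(-)=M^{-j}$ and $f_j(+)=1$. As in Theorem 1 b), $xp^-(x)\to C(x)$ and $(n-x)p^+(x)\to1-C(x)$, so $r\to\rho$. $\square$

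### 5.2 Application to Locks That Can Fail

We return to $A(n,k)$ and make one change: each lock has vulnerability $\varepsilon$. Put $h=n-k$ and $c=ab/((1-a)(1-b))$.

**Theorem 4.** *Let $n\ge3$, $1\le k<n$, $0<a,b<1$, $a+b>1$ and $0\le\varepsilon<1$.*

a) *We have $r(x)>1$, and $1/(r(x)-1)$ is convex in $x$. In particular, $r$ is unimodal.*

b) *The ratio $r$ is nondecreasing if and only if $\varepsilon\,c\,k(k-1)\le h(h-1)$.*

c) *The ratio $r$ is nonincreasing if and only if $\varepsilon\,k(k-1)\ge c\,h(h-1)$.*

*Proof.* a) Here $c>1$. The posterior weight of a set of $x$ devices being in the minus boxes is $c$ raised to the number of unlocked devices in it.

Put $y=x-1$ and $F(t)=(1+ct)^{h-1}(1+t)^{k-1}$. Consider the reduced stock with $h-1$ unlocked devices and $k-1$ locks. For this stock, let $\mu(y)$ be the expected number of unlocked devices among $y$ minuses. By Lemma 2 c), $\mu$ is concave on $0\le y\le n-2$.

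Fix one minus box and one plus box. Their contents, in this order, are unlocked (U) or locked (L). After division by $F_y$, the four possibilities have weights
$$W_{UL}=hkc,\qquad W_{LU}=hk,$$
$$W_{UU}=\frac{h(h-1)c}{F_y}\,[t^y]\frac{(1+t)F}{1+ct}=h\big[c(h-1)-(c-1)\mu(y)\big],$$
$$W_{LL}=\frac{k(k-1)}{F_y}\,[t^y]\frac{(1+ct)F}{1+t}=k\big[k-1+(c-1)(y-\mu(y))\big].$$
The last two equalities use (3) and the identities
$$\frac{1+t}{1+ct}=1-\frac{c-1}{c}\cdot\frac{ct}{1+ct},\qquad \frac{1+ct}{1+t}=1+(c-1)\frac t{1+t}.$$
They correctly give zero when $h=1$ or $k=1$, respectively.

Up to a common positive factor,
$$p^+=W_{UU}+W_{LU}+\varepsilon(W_{UL}+W_{LL}),\qquad p^--p^+=(1-\varepsilon)hk(c-1).$$
Therefore $r>1$ and
$$\frac1{r(x)-1}=\text{const}+\frac{\varepsilon ky-(h+\varepsilon k)\mu(y)}{(1-\varepsilon)hk},\tag{7}$$
which is convex.

b) By convexity, $r$ is nondecreasing exactly when the last increment of (7) is nonpositive. The last increment of $\mu$ is the probability that the sole plus box of the reduced stock is unlocked, namely $(h-1)/(h-1+c(k-1))$. Substitution gives the stated condition.

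c) Likewise, $r$ is nonincreasing exactly when the first increment of (7) is nonnegative. Substitute $\mu(1)-\mu(0)=c(h-1)/(c(h-1)+k-1)$. $\square$

**Example $A(7,5)$.** Take $a=7/12$ and $b=9/12$, the values used in [10], so that $c=21/5$. The ratio is nondecreasing exactly for $\varepsilon\le1/42$ and nonincreasing exactly for $\varepsilon\ge21/50$. A failure rate of 3% already destroys the monotonicity.

**Example $A(4,2)$.** Take $a=b=3/4$, $\varepsilon=1/3$ and $p=1/2$. Formula (2) gives
$$r=\Big(\frac{21}{13},\ \frac{79}{39},\ \frac{17}{9}\Big),\qquad d=(1,2,1).$$
With four bombs, AT bombs every box once after seeing one or three minuses. After seeing two minuses, she puts two bombs into each minus box and leaves the plus boxes alone.

## 6. Some Considerations. An Open Problem

The proof of Theorem 2 a) identifies a general property of the sort conjectured in [10]. For each kind separately, the ratio
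$$\frac{P(\text{a given minus box holds this kind}\mid s)}{P(\text{a given plus box holds this kind}\mid s)}$$
does not decrease when another box changes from plus to minus. The ratio $r(x)$ is an average of these ratios over the vulnerable kinds, with weights that depend on $x$. Its falls are therefore a form of Simpson's paradox, and Theorem 1 counts how often the paradox can recur for a binary test.

One case is left open. The three-outcome construction in Theorem 2 b) is not truthful, and the truthful construction in Theorem 2 c) uses a growing number of outcomes. We do not know whether, in truthful models, the number of falls is bounded by a function of $w$ and the number of outcomes together.

## 7. Appendix. Proof of Lemma 4

We use a standard argument with stable polynomials; see (Borcea, Brändén and Liggett, 2009) [2]. Call a polynomial in $z_1,\dots,z_n$ *stable* if it has no zero with all $\operatorname{Im}z_j>0$. The product $z_1\cdots z_n$ is stable.

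Let $F$ be stable and homogeneous of positive degree, with nonnegative coefficients. Let $\gamma$ be a positive vector. If all $\operatorname{Im}z_j>0$, then $t\mapsto F(z+t\gamma)$ is nonconstant and has no zero with $\operatorname{Im}t\ge0$. By the Gauss–Lucas theorem its derivative at $0$ is nonzero. Thus the directional derivative $\partial_\gamma F$ is stable.

Fix $1\le x\le\nu-2$. Now let $F(z)$ be the permanent formed from the fixed columns, $\nu-x-1$ columns $\beta$ and $x+1$ columns $z$. It is $(x+1)!$ times the derivative of $z_1\cdots z_n$ along all the columns other than $z$. Hence it is stable.

Suppose all $\operatorname{Im}z_i>0$. As a polynomial in $z_j$ alone, $F$ has its zeros in the closed lower half-plane, so $\operatorname{Im}(\partial_jF/F)\le0$. Consequently the real rational function $t\mapsto(\partial_jF/F)(\alpha+t\beta)$ has nonpositive imaginary part for $\operatorname{Im}t>0$. It is regular at $0$, so its derivative there is nonpositive:
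$$F(\alpha)\,\partial_\beta\partial_jF(\alpha)\le\partial_\beta F(\alpha)\,\partial_jF(\alpha).$$

By multilinearity of the permanent,
$$F(\alpha)=Z(x+1),\qquad\partial_\beta F(\alpha)=(x+1)Z(x),$$
$$\partial_jF(\alpha)=(x+1)Z_j(x),\qquad\partial_\beta\partial_jF(\alpha)=(x+1)x\,Z_j(x-1).$$
Therefore
$$\frac{xZ_j(x-1)}{Z(x)}\le\frac{(x+1)Z_j(x)}{Z(x+1)}.$$
Multiply by $v_j\alpha_j$ and sum over $j$. By (1), this gives $xp^-(x)\le(x+1)p^-(x+1)$. Exchanging the roles of minus and plus gives the second claim. $\square$
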